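# Equity-efficiency location of many facilities: the honeycomb is Lorenz-optimal up to a critical power of distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facilities are placed periodically over a uniformly populated plane, and each inhabitant bears the $p$-th power of the Euclidean distance to the nearest one. We show that a single pattern is the most equitable for all scale-invariant measures obeying the Pigou-Dalton condition if and only if $p\le p^*$, where $p^*\approx 6.577$ is the root of an explicit equation. That pattern is the honeycomb. The result covers the Gini coefficient and the coefficient of variation of both Euclidean and squared Euclidean distances. Its proof also extends the periodic form of Fejes Tóth's moment theorem to a class of U-shaped costs, suited to semi-obnoxious facilities. For $p\le p^*$ and a continuous positive population density on a convex polygon, we determine the equity-efficiency tradeoff in the limit of many facilities, where locally hexagonal patterns suffice at every finite level of the rescaled mean cost.

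*Subject classification:* Facilities planning: equity, continuous location. Programming: bicriteria.

## 1 Introduction

Location science has many measures of equity and little agreement on which to use: see the reviews by Erkut (1993) and Marsh and Schilling (1994). In the plane they have mostly been treated one at a time, for instance the variance by Carrizosa (1999) and the Gini coefficient by Drezner et al. (2009). Ohsawa et al. (2008) require of a measure that it satisfy the *Pigou-Dalton condition of transfers*. They obtain the complete equity-efficiency tradeoff for one facility and one such measure, the sum of absolute differences of squared distances. They leave other measures and other distance costs open.

This study takes up those questions for many facilities and a continuous population. Instead of choosing a measure, we ask when all Pigou-Dalton measures select the same pattern. For periodic patterns, a uniform population and costs $d^p$, this happens exactly when $p\le p^*\approx6.577$.

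The results go beyond earlier work in three respects.

First, the classical optimality of the honeycomb concerns efficiency. By the moment theorem of Fejes Tóth (1972), it minimizes the mean of every *nondecreasing* function of distance at a given facility density: see also Haimovich and Magnanti (1988) and Gruber (1999). Bourne and Cristoferi (2021) add a charge depending on the size of each service area, and Chen and Xie (2026) add a replenishment tour. An inequality measure, however, improves when short distances become longer, so the moment theorem does not apply to it. Indeed the moment theorem holds for every $p$, whereas its counterpart for equity fails beyond $p^*$.

Second, we compare entire Lorenz curves. The closest result known to us is that of Briani and Bucur (2023), who show that the honeycomb asymptotically maximizes the ratio of mean to maximum distance; see Bucur et al. (2026) for related energies. In our terms this compares the slopes of the Lorenz curves at their right endpoint, for $p=1$.

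Third, for a nonuniform population the most efficient density of many facilities is known from Zador (1982); see also Bouchitté et al. (2002). This is one end of a tradeoff curve, and we determine the rest of that curve.

Two tools are borrowed. One is the decomposition of Voronoi cells into signed right triangles, as in Edelsbrunner et al. (2017). The other is the grouping of obtuse Delaunay triangles along their longest sides, familiar from the flow complex of Giesen and John (2008).

Section 2 solves the equity problem for a uniform population. Section 3 adds efficiency, for uniform and then for nonuniform populations. Section 4 mentions what remains open.

## 2 Single-Objective Problem

### 2.1 Equity model

A *pattern* is a finite nonempty union of translates of a two-dimensional lattice. Its *density* $\lambda$ is its number of points per unit area. Let $D$ be the distance to the pattern from a uniformly random point of a period cell.

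For any positive random distance $D$, let $H(r)\equiv P(D\le r)$ and $Q(u)\equiv\inf\{r\mid H(r)\ge u\}$. Given $p>0$, the cost is $X=D^p$, and we put
$$M(u)\equiv\int_0^uQ(v)^p\,dv,\qquad L(u)\equiv M(u)/M(1).$$
The *Lorenz curve* $L(u)$ is the share of the total cost borne by the best served fraction $u$ of the population. For a pattern, $H$ and $Q$ are continuous, and $H(r)\le\pi\lambda r^2$ with equality for small $r$.

For a scale-invariant measure of inequality, we take the Pigou-Dalton condition in its usual form for distributions: the measure does not increase when $L$ is raised (Atkinson 1970). Examples are the Gini coefficient $1-2\int_0^1L$, the coefficient of variation, the Theil index, and $1-L(u)$ for any fixed $u$. Thus a pattern is best for all such measures exactly when its Lorenz curve lies above all others. The two criteria of Ohsawa et al. (2008) become
$$G\equiv EX,\qquad F\equiv E|X-X'|=2G\Big(1-2\int_0^1L\Big),$$
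where $X'$ is an independent copy of $X$.

We use the Hardy-Littlewood-Pólya theorem in the following form: see Marshall and Olkin (1979). If $y_1,y_2$ are nondecreasing on $(0,u)$ with the same finite integral, then $\int_0^vy_1\le\int_0^vy_2$ for all $v\le u$ if and only if $\int_0^u\chi(y_1)\ge\int_0^u\chi(y_2)$ for all continuous convex $\chi$.

The *honeycomb of scale* $\sigma$ is the triangular lattice whose hexagonal cells have circumradius $\sigma$. Its density is $c/\sigma^2$, where $c\equiv2/(3\sqrt3)$. The symbols $D_0,H_0,Q_0,M_0,L_0$ refer to scale 1. With
$$\gamma_h(r)\equiv\arcsin\min\{1,h/r\},$$
we have
$$H_0'(r)=12c\,r\big(\gamma_{\sqrt3/2}(r)-\pi/3\big)\quad(0<r<1),\qquad ED_0^p=\frac2{p+2}\int_0^1\Big(\frac{3+y^2}4\Big)^{p/2}dy. \tag{1}$$

**Proposition 1** *The equation $(p+1)ED_0^p=1$ has a unique positive root $p^*$, and $6<p^*<8$. For $p>p^*$ we have $(p+1)ED_0^p<1$.*

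**Proof** On $[0,\sqrt3/2]$ we have $H_0(r)=\pi cr^2$, which crosses $r$ at $r_0=1/(\pi c)<\sqrt3/2$. On $[\sqrt3/2,1]$ the function $H_0$ is concave, since $H_0''=12c(\gamma-\pi/3-\tan\gamma)<0$ with $\gamma=\gamma_{\sqrt3/2}(r)$. Hence $r-H_0(r)$ is positive on $(0,r_0)$ and negative on $(r_0,1)$. It follows that
$$\frac{ED_0^p-1/(p+1)}{p\,r_0^{p-1}}=\int_0^1(r/r_0)^{p-1}\big(r-H_0(r)\big)dr$$
is strictly decreasing in $p$. By (1), $7ED_0^6=83/80$ and $9ED_0^8=319/350$. ∎

Numerically $p^*\approx6.577$; the proofs use only $6<p^*<8$. Our main result is the following.

**Proposition 2**

*(i) Let $0<p\le p^*$. For every pattern, $L/L_0$ is nondecreasing on $(0,1]$. In particular $L\le L_0$, and the two curves coincide only if the pattern is a honeycomb.*

*(ii) Let $p>p^*$. For every pattern there is another whose Lorenz curve is strictly higher at some point.*

The proof occupies the rest of this section. In Sections 2.2 to 2.4 we fix $p=p^*$ and write $q\equiv p+2$.

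### 2.2 Reduction to triangles

Define $\Gamma(u)\equiv M_0(u)/Q_0(u)^p$, with $\Gamma(0)=0$. This function will always refer to the exponent $p^*$, so that $\Gamma(1)=1/(p^*+1)$. Our aim is to show that every pattern satisfies
$$E\big[D^{p^*}\mathbf 1_{\{D\le r\}}\big]\le r^{p^*}\,\Gamma(H(r))\qquad\text{for all }r>0. \tag{2}$$

**Proposition 3** *The function $\Gamma$ is continuous and concave on $[0,1]$.*

**Proof** For $u\le H_0(\sqrt3/2)$ we have $\Gamma(u)=2u/q$, and continuity on $[0,1]$ is clear. On $(0,1)$, with $r=Q_0(u)$ and $\delta=\gamma_{\sqrt3/2}(r)-\pi/3$, the derivative
$$\Gamma'(u)=1-\frac{pM_0(u)}{12c\,r^q\delta}$$
is continuous. So it suffices to show that $r^q\delta$ decreases for $\sqrt3/2<r<1$. Its derivative is $r^{q-1}(q\delta-\cot(\pi/6-\delta))$. This is negative because, by convexity of the tangent,
$$\delta\tan(\pi/6-\delta)\le\frac{2\sqrt3}\pi\,\delta\,(\pi/6-\delta)\le\frac{\pi\sqrt3}{72}<\frac1{10}<\frac1q.\qquad ∎$$

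Thus $\Gamma$ is the infimum of its affine majorants $au+b(1-u)$. Fix one of them. Evaluation at $1$ and $0$ gives $a\ge1/(p+1)$ and $b\ge0$. Put
$$\varphi(r)\equiv\begin{cases}a-r^p,&r\le1,\\ b,&r>1,\end{cases}\qquad\quad J(e)\equiv\int_0^\infty\varphi(r)\,e(r)\,2r\,dr. \tag{3}$$
Since patterns can be rescaled, (2) will follow once $E\varphi(D)\ge0$ is proved for every pattern.

Let $T$ be a triangle with area $|T|$, circumradius $R$ and half-sides $h_1\le h_2\le h_3$. Define its *profile* $e_T(r)$ as $0$ for $r\ge R$, and for $r<R$ as
$$e_T\equiv\begin{cases}\gamma_{h_1}+\gamma_{h_2}+\gamma_{h_3}-\pi,&T\text{ not obtuse},\\ \gamma_{h_1}+\gamma_{h_2}-\gamma_{h_3},&T\text{ not acute}.\end{cases}$$
The two expressions agree for right triangles.

To interpret $e_T$, consider the six right triangles formed by a vertex of $T$, the midpoint of an adjacent side, and the circumcenter. If $T$ is obtuse, count the two on its longest side negatively. In a right triangle with half-side $h$, the points at distance $r<R$ from the vertex form an arc of angle $\gamma_h(r)-\gamma_h(R)$. The signed sum of the three $\gamma_{h_i}(R)$ is $0$ if $T$ is obtuse and $\pi$ otherwise. So $2re_T(r)$ is the total signed length of the six arcs.

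Now take a periodic Delaunay triangulation of a pattern. The two angles opposite any edge sum to at most $\pi$. Let $\mathbf v$ be an endpoint of an edge, $\mathbf m$ its midpoint, and $\mathbf o,\mathbf o'$ the two adjacent circumcenters. The part of the Voronoi cell of $\mathbf v$ belonging to this edge is the triangle $\mathbf{voo}'$, which is the signed sum of $\mathbf{vmo}$ and $\mathbf{vmo}'$. Therefore
$$(\text{area of a period cell})\cdot E\varphi(D)=\sum_TJ(e_T), \tag{4}$$
where $T$ runs over the Delaunay triangles modulo the periods.

### 2.3 Single triangles

The next inequality is where the value of $p^*$ matters. Its analogue for the exponent 2, with constant $5/12$, follows from an explicit formula of Edelsbrunner et al. (2017).

**Proposition 4** *Every triangle satisfies*
$$\int_0^\infty e_T(r)\,2r\,dr=|T|,\qquad\int_0^\infty r^pe_T(r)\,2r\,dr\le\frac{R^p|T|}{p+1}.$$
*In particular, $J(e_T)\ge0$ whenever $R\le1$.*

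**Proof** For the two displayed claims, scale to $R=1$ and let $A_1,A_2,A_3$ be the angles. The two right triangles on the side opposite an angle $A$ have total signed area $\sin A\cos A$. This gives the first claim, since $\sum\sin A_i\cos A_i=2\prod\sin A_i=|T|$. Their total signed $p$-th moment is $(2/q)m(A)$, where
$$m(A)\equiv\sin^qA\int_A^{\pi/2}\frac{dt}{\sin^qt}=\sin A\cos A\;w(\cos^2A),\qquad w(x)\equiv\int_0^1(1-x+xy^2)^{p/2}dy.$$
Put $\kappa\equiv q/(2(p+1))<1$. The function $w$ is convex and strictly decreasing on $[0,1]$, and
$$w(0)=1,\qquad w(1/4)=\kappa,\qquad w(1)=\frac1{p+1}=\frac{2\kappa}q=2\kappa-1.$$
The middle equality is the definition of $p^*$, by (1).

We must show that $\sum W(A_i)\le0$, where $W(A)\equiv m(A)-\kappa\sin A\cos A$. This sum is continuous on the simplex $\{A_i\ge0,\ \sum A_i=\pi\}$. It vanishes on the boundary because $W(0)=0$ and $W(\pi-A)=-W(A)$. So we need only examine interior critical points.

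With $x=\cos^2A$ we have $m'(A)=qxw(x)-1$, and hence
$$W'(A)=qx\big(w(x)-w(1)\big)+\kappa-1.$$
At a critical point, therefore, $x_i(w(x_i)-w(1))$ has the same value $t$ for $i=1,2,3$. Some angle is acute, so $t>0$ and no angle is right. Substituting $w(x_i)=w(1)+t/x_i$ and using $\sum\tan A_i=\prod\tan A_i$, we get
$$\frac{\sum m(A_i)}{|T|}=w(1)+\frac t{2\cos A_1\cos A_2\cos A_3}. \tag{5}$$
If $T$ is obtuse, this is less than $w(1)<\kappa$.

If $T$ is acute, let $A_3$ be its largest angle, so that $x=\cos^2A_3\in(0,1/4]$. Convexity gives $w(x)\le1-4x(1-\kappa)$, and thus
$$t\le(1-\kappa)\,2x(1-2x).$$
On the other hand $|A_1-A_2|\le3A_3-\pi$, so
$$2\cos A_1\cos A_2=\cos(A_1-A_2)-\cos A_3\ge-\cos3A_3-\cos A_3=2(1-2x)\cos A_3.$$
The last denominator in (5) is therefore at least $2x(1-2x)$, and (5) is at most $w(1)+1-\kappa=\kappa$, as required.

Finally, $R\le1$ gives $J(e_T)\ge(a-R^p/(p+1))|T|\ge0$. ∎

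For triangles that are not obtuse, the restriction on $R$ can be removed.

**Proposition 5** *For all $h_1,h_2,h_3>0$, the function $e=(\gamma_{h_1}+\gamma_{h_2}+\gamma_{h_3}-\pi)_+$ satisfies $J(e)\ge0$. In particular $J(e_T)\ge0$ if $T$ is not obtuse.*

**Proof** Replacing $h_i$ by $\min\{h_i,1\}$ leaves $e$ unchanged on $(0,1]$ and does not increase it on $(1,\infty)$, where $\varphi\ge0$. So assume $h_1\le h_2\le h_3\le1$. If $h_3$ exceeds $\rho=(h_1^2+h_2^2)^{1/2}$, replace it by $\rho$. This does not change $e$, because $\gamma_{h_1}+\gamma_{h_2}<\pi/2$ for $r>\rho$. Now the $h_i$ are the half-sides of a non-obtuse triangle $T$, and $e=e_T$. By Proposition 4 we may assume $R>1$.

Let $T_0$ be the equilateral triangle with circumradius $R$. For $1\le r<R$ put $\tau=R/r>1$, so that $\tau\sin A_i=h_i/r\le1$. The function $A\mapsto\arcsin(\tau\sin A)$ is convex on $[0,\arcsin(1/\tau)]$, since its derivative is
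$$\Big(1+\frac{\tau^2-1}{1-\tau^2\sin^2A}\Big)^{1/2}.$$
Jensen's inequality gives $e_T(r)\ge e_{T_0}(r)$ for $r\ge1$. Also $|T|\le|T_0|$.

Let $D_T$ have probability density $2re_T(r)/|T|$ and quantile function $Q_T$. The corresponding variable for $T_0$ is $RD_0$. We have just shown that $P(D_T>r)\ge P(RD_0>r)$ for $r\ge1$. With $u=P(D_T\le1)$, this means $Q_T\ge RQ_0$ on $[u,1]$. In particular $RQ_0(u)\le1$. By Proposition 4,
$$\int_0^uQ_T^p\le R^pM_0(1)-\int_u^1(RQ_0)^p=(RQ_0(u))^p\,\Gamma(u)\le au+b(1-u).$$
This is the inequality $J(e_T)\ge0$. ∎

### 2.4 Trees of triangles

A large obtuse triangle may contribute negatively to (4), so it must be treated together with its neighbors. We do this within a class of objects that is closed under the modifications we need.

A *scheme* consists of a list of $k\ge3$ positive numbers and a sequence of at most $k-3$ *mergers*, performed at radii $r_1\le r_2\le\cdots$. A merger at radius $r$ takes two current entries $h',h''$ with $\gamma_{h'}(r)+\gamma_{h''}(r)\le\pi/2$, that is, with $r^2\ge h'^2+h''^2$. It replaces them by the single entry
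$$\eta(h',h'',r)\equiv r\sin\big(\gamma_{h'}(r)+\gamma_{h''}(r)\big)=h'\sqrt{1-h''^2/r^2}+h''\sqrt{1-h'^2/r^2}.$$
On the allowed range, the first expression shows that $\eta$ increases with $h'$ and $h''$. The second shows that it increases with $r$.

Let $z(r)\equiv\sum_h\gamma_h(r)-\pi$, summed over the list obtained after all mergers at radii at most $r$. The function $z$ is continuous and nonincreasing. It is positive for small $r$ and negative for large $r$. The *profile* of the scheme is $e\equiv z_+$.

**Proposition 6** *The profile of every scheme satisfies $J(e)\ge0$.*

**Proof** We use induction on $k$. The case $k=3$ is Proposition 5, so let $k\ge4$.

*Step 1: we may assume that there is a first merger and that $z(r_1)\ge0$.* Otherwise $z$ has a zero $R$ before any merger occurs. At $R$ the $k\ge4$ angles sum to $\pi$, so the two smallest sum to at most $\pi/2$. Replace the whole sequence of mergers by the single merger of these two entries at $R$. The profile is unchanged.

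Let the first merger involve $h',h''$, and put $\rho=(h'^2+h''^2)^{1/2}\le r_1$.

*Step 2: we may also assume that $r_1\le1$ or $r_1=\rho$.* Otherwise perform the first merger earlier, at $r'=\max\{1,\rho\}<r_1$. It now produces $\hat h=\eta(h',h'',r')$. For $r'\le r\le r_1$ we have $\hat h\le\eta(h',h'',r)$, and hence
$$\gamma_{\hat h}(r)\le\gamma_{h'}(r)+\gamma_{h''}(r).$$
By monotonicity of $\eta$, each later merger remains allowed at its old radius and produces an entry no larger than before. So $z$ is unchanged on $(0,r']$ and is not increased beyond $r'$, where $\varphi=b\ge0$. Thus $J(e)$ does not increase, and $z(r')\ge0$.

*Step 3: removal of one triangle.* Let $h=\eta(h',h'',r_1)$. Then $h',h'',h$ are the half-sides of a non-acute triangle $T$ with circumradius $r_1$. Consider the scheme that starts with $h$ in place of $h',h''$ and keeps the remaining mergers. Denote its functions by $\hat z$ and $\hat e$.

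For $r\ge r_1$ we have $\hat z=z$. For $r<r_1$ both functions are at least $z(r_1)\ge0$, and $z-\hat z=e_T$. Therefore $e=\hat e+e_T$.

By induction $J(\hat e)\ge0$. If $r_1\le1$, then $J(e_T)\ge0$ by Proposition 4. If $r_1=\rho$, then $T$ is a right triangle and $J(e_T)\ge0$ by Proposition 5. ∎

**Proposition 7** *Every pattern satisfies (2).*

**Proof** Call the neighbor of an obtuse Delaunay triangle across its longest side its *parent*. If $A$ is the obtuse angle, the parent's angle opposite the common side is at most $\pi-A<\pi/2$. By the sine rule, the parent's circumradius is at least that of the child. If the parent is itself obtuse, its longest side is strictly longer than the common side.

Only finitely many side lengths occur, so chains of parents have bounded length. The triangulation therefore splits periodically into finite trees, each rooted at a non-obtuse triangle.

Given a tree, consider the three sides of its root and the two shorter sides of each of its obtuse triangles. List the half-lengths of those across which the triangle has no child. For each obtuse triangle, merge its two shorter half-sides at its circumradius; the result is its longest half-side. Order these mergers by radius, with children first in case of ties. This defines a scheme whose final list consists of the half-sides of the root.

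Let $R$ be the circumradius of the root, so that $z(R)=0$. The sum of $e_T(r)$ over the tree telescopes to $z(r)\ge0$ for $r<R$, and it vanishes for $r\ge R$. It is thus the profile of the scheme. Proposition 6 and (4) give $E\varphi(D)\ge0$. ∎

### 2.5 Comparison of Lorenz curves

We now let $p$ vary again. The next statement is made for general distributions because it is reused in Section 3.2.

**Proposition 8** *Let a random variable $D$ with values in $(0,\infty)$ satisfy (2) and $H(r)\le\pi\lambda r^2$ for all $r>0$. Let $0<p\le p^*$. Then $\sigma(u)\equiv(M(u)/M_0(u))^{1/p}$ is nondecreasing on $(0,1)$, and*
$$Q(u)\ge\sigma(u)Q_0(u),\qquad\sigma(u)\ge\sqrt{c/\lambda}. \tag{6}$$

**Proof** The first inequality in (6) says that $M'/M\ge M_0'/M_0$ almost everywhere, so it implies that $\sigma$ is nondecreasing. The second then follows from the behavior near $0$, where $Q(u)^2\ge u/(\pi\lambda)$ and $Q_0(u)^2=u/(\pi c)$. It remains to prove the first.

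Let $p=p^*$ and $r=Q(u)$, so that $H(r-)\le u\le H(r)$. By (2) and its limit from the left, $M(v)\le r^p\Gamma(v)$ holds at $v=H(r)$ and at $v=H(r-)$. Between these points $M$ is affine and $\Gamma$ is concave, so it holds at $v=u$. This is the claim.

Let $p<p^*$. Fix $u$ and put $Y(v)=Q_0(v)Q(u)/Q_0(u)$. The case just proved gives
$$\int_0^vQ^{p^*}\le\int_0^vY^{p^*}\qquad(v\le u).$$
The weight $Y^{p-p^*}$ is positive and decreasing on $(0,u]$, so it is a positive mixture of indicators of intervals $(0,v]$. Tonelli's theorem gives $\int_0^uY^{p-p^*}Q^{p^*}\le\int_0^uY^p$. By concavity of $t\mapsto t^{p/p^*}$,
$$\int_0^u(Q^p-Y^p)\le\frac p{p^*}\int_0^uY^{p-p^*}\big(Q^{p^*}-Y^{p^*}\big)\le0,$$
which is again the claim. ∎

**Proof of Proposition 2** (i) By Propositions 7 and 8, $L/L_0$ is nondecreasing. It equals 1 at $u=1$, so $L\le L_0$.

If $L=L_0$, then $Q=\sigma Q_0$ for a constant $\sigma$. Hence $H(r)=\pi\lambda r^2$ up to $r=\sqrt3\sigma/2$, so the disks of this radius around the facilities do not overlap. Every Delaunay triangle then has sides at least $\sqrt3\sigma$ and circumradius at most $\max D=\sigma$. All its angles are thus at least $\pi/3$. So every Delaunay triangle is equilateral, and the pattern is a honeycomb.

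(ii) By (6), every pattern satisfies $Q\ge\sqrt{c/\lambda}\,Q_0$, with equality near $0$. If the pattern is not a honeycomb, the preceding paragraph shows that the inequality is strict on some interval. Then $L(u)<L_0(u)$ for small $u$, whatever the value of $p$.

To improve on the honeycomb, take the rows $\varepsilon\mathbb Z\times2\mathbb Z$. As $\varepsilon\to0$ the distance becomes uniform on $[0,1]$, so $L(u)\to u^{p+1}$. At $u=1$ this limit has slope $p+1$, whereas $L_0$ has slope $1/ED_0^p>p+1$ by Proposition 1. Hence $L(u)>L_0(u)$ for some $u$ near 1 and all small $\varepsilon$. ∎

Part (i) also gives an exact bound for any finite set $S$ of facilities in a uniformly populated rectangle $K$. Repeated reflection in the sides of $K$ turns $S$ into a pattern of density at most $|S|/|K|$. Folding the plane back onto $K$ does not increase distances, so this pattern has the same distribution of $D$. Hence $L\le L_0$ for $p\le p^*$. For squared distances, for example, the Gini coefficient is at least that of the honeycomb, which integration of (1) shows to be
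$$\frac15+\frac{12}{25}\ln\frac43\approx0.3381 .$$

## 3 Biobjective Problems

### 3.1 Uniform population

#### 3.1.1 Attractive facilities

The consequence $Q\ge\sqrt{c/\lambda}\,Q_0$ of (6) is the periodic form of Fejes Tóth's theorem. It shows that the honeycomb minimizes $G$ at a given density. For $p\le p^*$ the honeycomb also has the highest Lorenz curve, so it minimizes $F$ and the variance too. The Pareto-set of the problem $\min\{F,G\}$ among patterns of a given density therefore consists of the honeycombs alone.

#### 3.1.2 Semi-obnoxious facilities

When a facility is both useful and a nuisance, the cost to an inhabitant first falls and then rises with distance. The moment theorem extends to such costs as follows.

**Proposition 9** *Let $\psi$ be continuous on $[0,\infty)$, and let $\bar r\ge0$. Suppose that $\psi$ is a nonincreasing convex function of $r^{p^*}$ on $[0,\bar r]$, and is nondecreasing on $[\bar r,\infty)$. Then for every pattern there is a honeycomb, of no greater density, whose scale $\sigma$ satisfies $E\psi(\sigma D_0)\le E\psi(D)$.*

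**Proof** If $\bar r=0$, take $\sigma=\sqrt{c/\lambda}$. Otherwise apply Proposition 8 with $p=p^*$. The function $\sigma(u)Q_0(u)$ increases continuously from 0. Let $u_1$ be the point at which it reaches $\bar r$, or $u_1=1$ if it never does. Put $\sigma=\sigma(u_1)\ge\sqrt{c/\lambda}$.

For $u>u_1$ we have $Q\ge\sigma Q_0\ge\bar r$, and so $\psi(Q)\ge\psi(\sigma Q_0)$.

For $u\le u_1$ we have $\sigma Q_0\le\bar r$ and $M\le\sigma^pM_0$, the latter with equality at $u_1$. The function $\chi(t)=\psi(\min\{t^{1/p},\bar r\})$ is convex, and $\chi(r^p)\le\psi(r)$ with equality for $r\le\bar r$. By the Hardy-Littlewood-Pólya theorem,
$$\int_0^{u_1}\psi(Q)\ge\int_0^{u_1}\chi(Q^p)\ge\int_0^{u_1}\chi(\sigma^pQ_0^p)=\int_0^{u_1}\psi(\sigma Q_0).\qquad ∎$$

The condition on the falling part holds whenever that part is convex in $r$ or in $r^2$. The rising part may have any continuous nondecreasing shape. For such costs, minimizing the mean cost plus an opening charge per facility, over all patterns, reduces to choosing the single number $\sigma$.

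### 3.2 Nonuniform population: localization result

Equity and efficiency do conflict when the population is not uniform. Let the residence $\boldsymbol\xi$ of a random inhabitant have a continuous positive density $f$ on a closed convex polygon $\Omega$. A *plan* is a sequence of nonempty sets $S_n\subset\Omega$ with $|S_n|\le n$, where $n$ runs through an infinite set of positive integers. Distances and costs are rescaled as
$$D_n(\mathbf x)\equiv\sqrt n\,d(\mathbf x,S_n),\qquad X_n\equiv D_n(\boldsymbol\xi)^p .$$

A *spacing* is a measurable function $\sigma:\Omega\to(0,\infty)$ with
$$c\int_\Omega\sigma^{-2}\le1,\qquad\int_\Omega\sigma^p<\infty .$$
It describes a honeycomb of local scale $\sigma(\mathbf x)/\sqrt n$. Its cost is $X_\sigma\equiv\sigma(\boldsymbol\xi)^pD_0^p$, with $D_0$ independent of $\boldsymbol\xi$. Write $L_n$ and $L_\sigma$ for the Lorenz curves of $X_n$ and $X_\sigma$.

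**Proposition 10** *Let $0<p\le p^*$.*

*(i) For every spacing $\sigma$ there is a plan with $X_n\to X_\sigma$ in distribution and $EX_n\to EX_\sigma$, and hence with $L_n\to L_\sigma$. If $\sigma$ is bounded, the $X_n$ can be taken uniformly bounded.*

*(ii) For every plan with $EX_n\to g<\infty$, there are a spacing $\sigma$ with $EX_\sigma=g$ and a subsequence along which $\lim L_n(u)\le L_\sigma(u)$ for all $u$.*

**Proof** (i) Suppose first that $c\int\sigma^{-2}<1$, and that $\sigma$ is constant on each cell of a finite partition of $\Omega$ into convex polygons. In each cell place the points of a honeycomb of scale $\sigma/\sqrt n$ that fall in it. Add points at most $1/\sqrt n$ apart along the cell boundaries. This uses $nc\int\sigma^{-2}+O(\sqrt n)\le n$ points for large $n$. We have $D_n\le\max\sigma+1$, and all but an area $O(n^{-1/2})$ is tiled by regular hexagonal service areas. The claim follows in this case.

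For general $\sigma$, replace $\sigma^p$ by its averages over the cells of a fine grid, multiplied by a factor slightly above 1. By Jensen's inequality the new spacing has $c\int\sigma^{-2}<1$. These approximations converge to $\sigma^p$ in $L^1$, and a diagonal sequence gives the plan.

(ii) The images of Lebesgue measure under $\mathbf x\mapsto(\mathbf x,D_n(\mathbf x))$ are tight, because $EX_n$ is bounded and $\min f>0$. Along a subsequence they converge weakly to a measure $d\mathbf x\,\nu_{\mathbf x}(dt)$, where each $\nu_{\mathbf x}$ is a probability measure on $[0,\infty)$. Then $X_n$ converges in distribution to a variable $X$ with
$$EX=\int_\Omega f(\mathbf x)\int t^p\,\nu_{\mathbf x}(dt)\,d\mathbf x\le g .$$
We may also assume that $n^{-1}\sum_{\mathbf y\in S_n}\delta_{\mathbf y}$ converges weakly to a measure $\mu$. The density $\lambda(\mathbf x)$ of its absolutely continuous part satisfies $\int\lambda\le1$.

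Let $K\subset\Omega$ be a closed square, and let $\nu_K$ be the average of $\nu_{\mathbf x}$ over $K$. By tightness, $S_n\cap K$ is nonempty for large $n$. For fixed $t$, deleting the facilities outside $K$ changes $\min\{D_n,t\}$ on $K$ only within distance $t/\sqrt n$ of $\partial K$. By the reflection argument ending Section 2, $\nu_K$ is therefore a weak limit of distance distributions of patterns. Their densities have upper limit at most $\mu(K)/|K|$.

By Proposition 7, for every $\varphi$ as in (3), with exponent $p^*$,
$$\int\varphi(t/r)\,\nu_K(dt)\ge0,\qquad\nu_K([0,r])\le\pi r^2\mu(K)/|K|,$$
provided that $r$ is not one of the countably many atoms of $\int_\Omega\nu_{\mathbf x}\,d\mathbf x$. Choose a countable dense set of such $r$, and countably many affine majorants with infimum $\Gamma$. Shrinking $K$ to $\mathbf x$, Lebesgue's differentiation theorem gives the same inequalities for $\nu_{\mathbf x}$, with $\lambda(\mathbf x)$ in place of $\mu(K)/|K|$, for almost every $\mathbf x$. By right-continuity in $r$, almost every $\nu_{\mathbf x}$ satisfies the hypotheses of Proposition 8.

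Define $\sigma_1$ by $\sigma_1(\mathbf x)^pED_0^p=\int t^p\nu_{\mathbf x}(dt)$. Proposition 8 gives $c\sigma_1^{-2}\le\lambda$, so $\sigma_1$ is a spacing. Together with the Hardy-Littlewood-Pólya theorem it also gives
$$\int\chi(t^p)\,\nu_{\mathbf x}(dt)\ge E\chi\big(\sigma_1(\mathbf x)^pD_0^p\big)$$
for continuous convex $\chi$. Integrating against $f$ shows that the Lorenz curve $L_X$ of $X$ lies below $L_{\sigma_1}$.

For $u<1$, convergence of the quantiles gives
$$L_n(u)\to(EX/g)\,L_X(u)\le L_{\sigma_1}(u).$$
Finally, $\sigma=(g/EX)^{1/p}\sigma_1$ is a spacing with mean cost $g$ and the same Lorenz curve as $\sigma_1$. ∎

### 3.3 Determination of the tradeoff curves

Because Proposition 10 preserves the mean cost, it serves both when $G$ is minimized and when $G$ is maximized. Put $\zeta\equiv ED_0^p$ and
$$g_m\equiv\zeta c^{p/2}\Big(\int_\Omega f^{2/(p+2)}\Big)^{(p+2)/2},\qquad g_e\equiv\zeta\,(c|\Omega|)^{p/2}.$$
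Here $g_m$ is the classical optimal value for efficiency alone.

**Proposition 11** *Let $0<p\le p^*$. Plans with $EX_n\to g<\infty$ exist exactly when $g\ge g_m$. Among them:*

*(i) The infimum of $\liminf F(X_n)$ is the value of the convex program*
$$\inf_{s>0}\Big\{F\big(s(\boldsymbol\xi)D_0^p\big)\ \Big|\ \zeta\int_\Omega fs=g,\quad c\int_\Omega s^{-2/p}\le1\Big\}. \tag{7}$$

*(ii) The lower limit of the Gini coefficient is at least the Gini coefficient of the honeycomb. Equality is attainable if and only if $g\ge g_e$.*

*(iii) If $g_m<g<g_e$, the smallest limiting variance is attained with a spacing $\sigma=s^{1/p}$ given by*
$$f(\mathbf x)\,s(\mathbf x)^{1+2/p}\big(s(\mathbf x)-\theta\big)=\beta, \tag{8}$$
*where the constants $\theta$ and $\beta>0$ make both constraints in (7) equalities.*

**Proof** Write $s=\sigma^p$. By Hölder's inequality the least mean cost of a spacing is $g_m$, attained with $s$ proportional to $f^{-p/(p+2)}$. Larger values are obtained by scaling. The first assertion and (i) now follow from Proposition 10 and the expression of $F$ through $G$ and $L$. The objective of (7) is convex because $F$ is a seminorm.

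(ii) By Jensen's inequality conditional on $D_0$, we have $E\chi(X_\sigma)\ge E\chi(E[s(\boldsymbol\xi)]\,D_0^p)$ for convex $\chi$. So $L_\sigma\le L_0$. If the Gini coefficients are equal, the two variables have the same distribution, and comparison of second moments shows that $s$ is constant almost everywhere. A constant spacing with mean cost $g$ exists exactly when $g\ge g_e$. Now apply Proposition 10.

(iii) Let $\bar\theta=(c|\Omega|)^{p/2}$. For $\theta<\bar\theta$ and $\beta>0$, equation (8) has a unique solution $s>\max\{0,\theta\}$, which increases with $\beta$. Exactly one $\beta$ gives $c\int s^{-2/p}=1$, and the resulting function $s_\theta$ depends continuously on $\theta$.

All $s_\theta$ take values in one compact subinterval of $(0,\infty)$, because $\min s_\theta\le\bar\theta\le\max s_\theta$ and $(\max s_\theta/\min s_\theta)^{1+2/p}\le\max f/\min f$. As $\theta\to-\infty$, the product $fs_\theta^{1+2/p}$ becomes constant, so the mean cost tends to $g_m$. As $\theta\to\bar\theta$, the conditions $s_\theta>\theta$ and $c\int s_\theta^{-2/p}=1$ force $s_\theta\to\bar\theta$ in measure, so the mean cost tends to $g_e$. Hence some $\theta$ gives mean cost $g$.

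By (8), $s_\theta$ minimizes $f\,(s^2/2-\theta s)+(\beta p/2)s^{-2/p}$ at each point. It therefore minimizes $\int fs^2$ under the constraints of (7). So it also minimizes the variance of $X_\sigma$, which equals $ED_0^{2p}\int fs^2-g^2$. Being bounded, it is realized by a plan whose variances converge, by Proposition 10(i).

For the lower bound, start from a subsequence of any plan realizing the lower limit of the variance, and apply Proposition 10(ii). The identity
$$E(X_n-t)_+=\max_u\big\{EX_n\,(1-L_n(u))-t(1-u)\big\}$$
gives $\liminf E(X_n-t)_+\ge E(X_\sigma-t)_+$. Integration over $t>0$ and Fatou's lemma yield $\liminf EX_n^2\ge EX_\sigma^2$. ∎

For squared distances, the facility density $c/s$ in (8) moves from being proportional to $\sqrt f$ at the efficient end to being uniform at the equitable end. Insisting on the smallest Gini coefficient multiplies the least limiting mean cost by exactly
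$$\frac{g_e}{g_m}=\frac{|\Omega|}{\big(\int_\Omega\sqrt f\big)^2}.$$

## 4 Concluding remarks

For periodic facilities serving a uniform population, the choice among scale-invariant Pigou-Dalton measures is immaterial when $p\le p^*$: the honeycomb is best for all of them. Beyond $p^*$ they disagree, since closely packed rows give the worst served a smaller share of the total cost. For a nonuniform population and $p\le p^*$, the limiting conflict between equity and efficiency concerns only the density of facilities, and their local arrangement can always be taken hexagonal.

Several questions remain. For $p>p^*$ we have not determined the best pattern for any particular measure, such as the Gini coefficient. Sections 3.2 and 3.3 are asymptotic and give no rate of convergence. Our arguments also rely on planar Delaunay triangles, so other norms and higher dimensions will require further ideas.
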